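# Limits of Simple Descent Solvers for Large Quadratic Programming Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast simple solvers can minimize a convex quadratic function of $m$ variables over one or two simplices. A simple solver never increases the objective, and each of its iterations rescales the solution and changes a bounded number of entries. Let $D$ be the diameter of the task and $\varepsilon$ the precision. For $n\ge8$ and $\varepsilon$ below a constant multiple of $D^2/n$, we construct a task of rank $n$ and a starting point from which every simple solver needs $\Omega(D\sqrt{n/\varepsilon})$ iterations. Solvers which minimize exactly need $\Omega(D^2/\varepsilon)$. We then attain the first bound, up to the square root of a logarithm, by a randomized variant of the Gilbert and Kozinec algorithm. It requires only that the Hessian be entrywise within a small constant multiple of $\varepsilon/m^2$ of a matrix of rank $n$.

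## 1 Introduction

Kernel methods produce quadratic programming (QP) tasks whose Hessian is too large to be stored. A common remedy is a solver which reads one or two columns of the Hessian, decreases the objective along a line segment, and repeats. Franc and Hlaváč [9] described a framework of such solvers for the generalized minimal norm problem (MNP) and nearest point problem (NPP). Their own solver selects the segment by the exact value of the improvement. For the MNP they bound its number of iterations by $2D^2(m-1)/\varepsilon^2$ times the initial error. In this paper, we ask how far any choice of such segments and of the step lengths can take these solvers.

The method of Gilbert [10] and Kozinec [14], an instance of the Frank–Wolfe method, moves towards one vertex of the feasible set at a time. Mitchell, Demyanov and Malozemov [17] move weight between two variables, and Keerthi et al. [13] combine both moves. Clarkson [6] and Jaggi [12] give the bound $O(D^2/\varepsilon)$ for vertex steps. Their matching lower bound rests on sparsity, so it says nothing once the number of iterations exceeds the dimension. Canon and Cullum [5] showed that the classical method with exact line search can remain slow beyond that point.

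Faster rates are known with constants which depend on the shape of the task. Lacoste-Julien and Jaggi [15] proved linear rates governed by the pyramidal width. Bach [3] and Wirth et al. [19] obtained the error $O(1/t^2)$ on polytopes with predetermined step lengths, under non-degeneracy assumptions. These constants are unbounded even for a fixed dimension and diameter. Accelerated methods such as that of Allen-Zhu et al. [2] avoid them, but they use explicit coordinates and change all weights in each iteration.

We prove three results on solvers which never increase the objective and, apart from rescaling, change a bounded number of entries per iteration.

1. For $n\ge8$ and $\varepsilon\le2^{-24}/n$, there is a task of rank $n$ with $1\le D^2\le2$ and a starting point from which all these solvers need $\Omega(\sqrt{n/\varepsilon})$ iterations. They must also load that many columns, even if a quarter of the columns fit in a cache. With exact minimization, which the framework of [9] prescribes, they need $\Omega(1/\varepsilon)$ iterations.
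2. Steps towards the vertex with the smallest gradient can need $\Omega(1/\varepsilon)$ iterations on a task of rank one, whatever descent step lengths are used.
3. If the vertex rule and the step length are both changed, then $O\big(D\sqrt{n\ln(mM/\varepsilon)/\varepsilon}\big)$ vertex steps suffice with high probability, from any starting point. Here $M\ge\varepsilon$ bounds the entries of the task, and $n$ is a known bound on the rank of the Hessian up to an entrywise error $c_0\varepsilon/m^2$, for an absolute constant $c_0$.

The third result is the main one. To our knowledge, it is the first bound of order $\varepsilon^{-1/2}$ for descent by vertex steps which involves no condition number and no assumption on the optimum. The number of variables enters only through a logarithm and the tolerance defining $n$. For Gaussian kernels on bounded data of a fixed dimension, the bound is $\varepsilon^{-1/2}$ times a power of $\ln(m/\varepsilon)$.

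The algorithm combines known ideas. Stepping beyond the minimum is over-relaxation, which Young [20] showed to accelerate suitably ordered linear systems. Glasmachers [11] used non-greedy step lengths for Support Vector Machines. Selection by an accumulated gradient is the follow-the-leader rule, related to the Frank–Wolfe method by Abernethy and Wang [1]. Our random clock and its flux balance come from the samplers of Peters and de With [18] and Bouchard-Côté et al. [4]. De Luca and Silverstein [7] used phase space volume to design optimizers.

Section 2 defines the tasks and the class of solvers. The lower bounds are proved in Section 3. Section 4 describes and analyzes the algorithm, and Section 5 concludes.

## 2 Quadratic Tasks and Sparse Descent Algorithms

Let $\mathbf H\in\mathbb R^{m\times m}$, $m\ge2$, be symmetric and positive semidefinite, and let $\boldsymbol c\in\mathbb R^m$. We minimize

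$$Q(\boldsymbol\alpha)=\tfrac12\langle\boldsymbol\alpha,\mathbf H\boldsymbol\alpha\rangle+\langle\boldsymbol c,\boldsymbol\alpha\rangle$$

over a set $\mathcal A$ of non-negative vectors. In the *generalized MNP*, the entries sum to one. In the *generalized NPP*, the indices are split into two non-empty groups, and the entries of each group sum to one.

Let $\boldsymbol\alpha^*$ be a minimizer and $Q^*=Q(\boldsymbol\alpha^*)$. A vector $\boldsymbol\alpha\in\mathcal A$ is *$\varepsilon$-optimal* if $Q(\boldsymbol\alpha)-Q^*\le\varepsilon$. The vector of ones is denoted by $\mathbf 1$. The diameter $D$ is given by

$$D^2=\max_{\boldsymbol\alpha,\boldsymbol\beta\in\mathcal A}\langle\boldsymbol\alpha-\boldsymbol\beta,\mathbf H(\boldsymbol\alpha-\boldsymbol\beta)\rangle .$$

A *$k$-sparse descent algorithm* produces feasible vectors $\boldsymbol\alpha^{(0)},\boldsymbol\alpha^{(1)},\dots$ such that, for every $t$,

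- $Q(\boldsymbol\alpha^{(t+1)})\le Q(\boldsymbol\alpha^{(t)})$, and
- $\boldsymbol\alpha^{(t+1)}-\gamma_t\boldsymbol\alpha^{(t)}$ has at most $k$ non-zero entries for some real $\gamma_t$.

The algorithm may know the whole task and its solution. It is *exact* if $\boldsymbol\alpha^{(t+1)}$ always minimizes $Q$ over some convex set containing $\boldsymbol\alpha^{(t)}$. The MNP methods of [10,14,17] and both solvers of [9] are exact with $k\le2$.

The algorithm *works with a cache* if the columns of $\mathbf H$ belonging to the non-zero entries above are in the cache during the iteration. A *load* brings one column into the cache.

## 3 Lower Bounds

### 3.1 A Hard Task for All Sparse Algorithms

The task is an MNP for a regular simplex flattened in one direction. Let $m=n\ge8$ and $0<\varepsilon\le2^{-24}/n$. Define $p_i=(2i-n-1)/n$, so that $|p_i|<1$, $\langle\boldsymbol p,\mathbf 1\rangle=0$ and $\|\boldsymbol p\|^2=(n^2-1)/(3n)\ge n/4$. Put

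$$\mathbf H=\mathbf I-(1-\theta)\frac{\boldsymbol p\boldsymbol p^\top}{\|\boldsymbol p\|^2},\qquad\theta=\frac{8\varepsilon n^2}{\|\boldsymbol p\|^2},\qquad\boldsymbol c=\mathbf 0,\qquad\boldsymbol\alpha^{(0)}=\frac{\mathbf 1+\boldsymbol p}{n}.\tag{1}$$

Since $0<\theta<1$, the matrix $\mathbf H$ is positive definite, its entries lie in $[-1,1]$, and $D^2\le2$. Two vertices with consecutive indices show that $D^2\ge1$.

Every feasible vector can be written as $\boldsymbol\alpha=(\mathbf 1+x\boldsymbol p)/n+\boldsymbol w$, with $\boldsymbol w$ orthogonal to $\mathbf 1$ and $\boldsymbol p$. Then

$$Q(\boldsymbol\alpha)-Q^*=\tfrac12\|\boldsymbol w\|^2+4\varepsilon x^2 .$$

A descent algorithm starts at $x=1$, keeps $|x|\le1$ and $\|\boldsymbol w\|^2\le8\varepsilon$, and must reach $x\le1/2$. A sparse change cannot move $x$ without moving $\boldsymbol w$.

**Lemma 1.** *Let $\boldsymbol\alpha,\boldsymbol\alpha'\in\mathcal A$ and $Q(\boldsymbol\alpha)\le Q(\boldsymbol\alpha^{(0)})$. Suppose that $\boldsymbol\alpha'-\gamma\boldsymbol\alpha$ vanishes outside a set $S$ with $|S|\le n/2$, for some real $\gamma$. Then*

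$$|x'-x|\le256\sqrt{|S|}\,\|\boldsymbol w'-\boldsymbol w\|.$$

*Proof.* Choose $\pi\in[-1,1]$ with $\sum_{i\notin S}(p_i-\pi)\alpha_i=0$. Let $v_i=p_i-\pi$ outside $S$ and $v_i=0$ on $S$. Then $\langle\boldsymbol v,\boldsymbol\alpha\rangle=\langle\boldsymbol v,\boldsymbol\alpha'\rangle=0$. There are $j\ge n/2$ indices outside $S$, and their values $p_i$ are at least $2/n$ apart. Hence

$$\|\boldsymbol v\|^2\ge\frac4{n^2}\cdot\frac{j(j^2-1)}{12}\ge\frac n{32}.$$

The equation $\langle\boldsymbol v,\boldsymbol\alpha\rangle=0$ gives $\langle\boldsymbol v,\mathbf 1\rangle=-x\langle\boldsymbol v,\boldsymbol p\rangle-n\langle\boldsymbol v,\boldsymbol w\rangle$. Therefore

$$\|\boldsymbol v\|^2=\langle\boldsymbol v,\boldsymbol p-\pi\mathbf 1\rangle=(1+\pi x)\langle\boldsymbol v,\boldsymbol p\rangle+\pi n\langle\boldsymbol v,\boldsymbol w\rangle .$$

We have $n\|\boldsymbol w\|\le n\sqrt{8\varepsilon}\le\|\boldsymbol v\|/2$ and $0\le1+\pi x\le2$. It follows that $\langle\boldsymbol v,\boldsymbol p\rangle\ge\|\boldsymbol v\|^2/4\ge n/128$.

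The vector $\boldsymbol p-\pi\mathbf 1$ is orthogonal to $\boldsymbol w'-\boldsymbol w$, and its distance from $\boldsymbol v$ is at most $2\sqrt{|S|}$. Thus $\langle\boldsymbol v,\boldsymbol\alpha'-\boldsymbol\alpha\rangle=0$ yields

$$|x'-x|/128\le|\langle\boldsymbol v,\boldsymbol w'-\boldsymbol w\rangle|\le2\sqrt{|S|}\,\|\boldsymbol w'-\boldsymbol w\|.\qquad\square$$

**Theorem 1.** *Let $n\ge8$, $0<\varepsilon\le2^{-24}/n$ and $k\le n/4$. Suppose that a $k$-sparse descent algorithm, applied to the task and the starting point (1), reaches an $\varepsilon$-optimal vector after $t$ iterations.*

*(a) We have $kt\ge2^{-15}\sqrt{n/\varepsilon}$.*

*(b) If it works with a cache of at most $n/4$ columns, it makes at least $2^{-15}\sqrt{n/\varepsilon}$ loads.*

*(c) If it is exact, then $kt\ge2^{-21}/\varepsilon$.*

*Proof.* For (b), cut the run into epochs after every $\lfloor n/4\rfloor$-th load. At most $n/2$ columns are in the cache at some time during an epoch. By Lemma 1, applied to its first and last vector, an epoch changes $x$ by at most

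$$256\sqrt{n/2}\cdot2\sqrt{8\varepsilon}=2^{10}\sqrt{n\varepsilon}.$$

So there are at least $2^{-11}/\sqrt{n\varepsilon}\ge2$ epochs. All but the last contain $\lfloor n/4\rfloor\ge n/8$ loads, which proves (b). Claim (a) follows, since the algorithm can be run with a cache of $k$ columns and at most $k$ loads per iteration.

For (c), let $\boldsymbol d$ be the change of $\boldsymbol\alpha$ in one iteration. By the optimality condition at the new vector, $Q$ decreases by at least $\frac12\langle\boldsymbol d,\mathbf H\boldsymbol d\rangle\ge\frac12\|\boldsymbol w'-\boldsymbol w\|^2$. The total decrease is at most $4\varepsilon$. Lemma 1 and the Cauchy–Schwarz inequality give $1/2\le256\sqrt{8\varepsilon kt}$. $\square$

The same bounds hold for a task of rank $n$ with any $m\ge n$, obtained by duplicating variables. They hold for the generalized NPP after adding a second group with one variable which does not occur in $Q$.

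### 3.2 Greedy Selection of the Vertex

Theorem 1(c) shows that exact minimization has to be given up. For vertex steps, the classical selection rule has to be given up as well. A *greedy vertex step* replaces $\boldsymbol\alpha$ by $(1-\tau)\boldsymbol\alpha+\tau\boldsymbol\beta$, where $0\le\tau\le1$ and the vertex $\boldsymbol\beta$ of $\mathcal A$ minimizes $\langle\mathbf H\boldsymbol\alpha+\boldsymbol c,\boldsymbol\beta\rangle$.

**Theorem 2.** *For every $0<\varepsilon\le1/8$ there is a generalized MNP with $m=4$, $D=4$ and a Hessian of rank one, and a starting point, with the following property. Any sequence of greedy vertex steps which never increases $Q$ needs at least $3/(80\varepsilon)$ steps to reach an $\varepsilon$-optimal vector.*

*Proof.* Take $\mathbf H=\boldsymbol p\boldsymbol p^\top$ with $\boldsymbol p=(1,-1,2,-2)$, $\boldsymbol c=(0,0,4\varepsilon,4\varepsilon)$ and $\boldsymbol\alpha^{(0)}=(0,0,\frac12,\frac12)$. With $w=\langle\boldsymbol p,\boldsymbol\alpha\rangle$ and $x=\alpha_3+\alpha_4$, we have $Q=w^2/2+4\varepsilon x$ and $Q^*=0$. So $x$ must fall from $1$ to $1/4$.

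Only steps towards the first two vertices decrease $x$. Such a vertex is greedy only if $-|w|\le-2|w|+4\varepsilon$, that is, $|w|\le4\varepsilon$. The initial rate of decrease along the segment is then $w^2+4\varepsilon x+|w|\le10\varepsilon$, and the second derivative is $(1+|w|)^2\ge1$. Descent forces $\tau\le20\varepsilon$, so $x$ falls by at most $20\varepsilon$. $\square$

## 4 Algorithm

### 4.1 Perturbed Key Variables

We treat both problems together. In the NPP, replace $\boldsymbol\alpha,\mathbf H,\boldsymbol c$ by $\boldsymbol\alpha/2,4\mathbf H,2\boldsymbol c$. This preserves the objective and $D$, and the entries of every feasible vector now sum to one. Let $\mathcal V$ be the set of vertices of $\mathcal A$. Each has one non-zero entry in the MNP and two in the NPP. On $\mathcal A$ we have

$$Q(\boldsymbol\alpha)=\tfrac12\langle\boldsymbol\alpha,\mathbf G\boldsymbol\alpha\rangle,\qquad\mathbf G=\mathbf H+\boldsymbol c\mathbf 1^\top+\mathbf 1\boldsymbol c^\top .$$

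As in [9], the solver maintains key variables, here $\mathbf G\boldsymbol\alpha$ and $Q(\boldsymbol\alpha)$. Its decisions, however, use perturbed copies $\boldsymbol y$ and $q$. Let $\mu=\varepsilon/(64m)$. The copies are initialized by

$$\boldsymbol y=\mathbf G\boldsymbol\alpha-\boldsymbol\zeta,\qquad q=Q(\boldsymbol\alpha)-\zeta_0,\tag{2}$$

where $\zeta_0$ and the entries of $\boldsymbol\zeta$ are independent and uniform on $(\mu,2\mu)$. For a vertex $\boldsymbol\beta$ define

$$\boldsymbol b=2q\mathbf 1-\boldsymbol y,\qquad\kappa=\langle\boldsymbol b,\boldsymbol\beta\rangle,\qquad a=2q-2\langle\boldsymbol y,\boldsymbol\beta\rangle+\langle\boldsymbol\beta,\mathbf G\boldsymbol\beta\rangle .$$

A step of length $\tau\in[0,1)$ towards $\boldsymbol\beta$ is the update

$$\boldsymbol\alpha\leftarrow(1-\tau)\boldsymbol\alpha+\tau\boldsymbol\beta,\qquad\boldsymbol y\leftarrow(1-\tau)\boldsymbol y+\tau\mathbf G\boldsymbol\beta,\qquad q\leftarrow q-\kappa\tau+\tfrac12a\tau^2 .\tag{3}$$

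In the parameter $\sigma=-\ln(1-\tau)$, the copies follow the flow

$$\frac{d\boldsymbol y}{d\sigma}=\mathbf G\boldsymbol\beta-\boldsymbol y,\qquad\frac{dq}{d\sigma}=\langle\boldsymbol y,\boldsymbol\beta\rangle-2q=-\kappa ,\tag{4}$$

where $\kappa$ is evaluated at the moving point. The exact key variables follow the same flow.

Let $\rho$ be the product of the factors $1-\tau$ since the initialization (2). Subtracting the two flows gives

$$\mathbf G\boldsymbol\alpha-\boldsymbol y=\rho\boldsymbol\zeta,\qquad Q(\boldsymbol\alpha)-q=\rho z,\qquad\frac{dz}{d\sigma}=\langle\boldsymbol\zeta,\boldsymbol\beta\rangle-z .\tag{5}$$

The number $z$ starts at $\zeta_0$ and hence stays in $(\mu,2\mu)$. The derivative of $\rho z$ is $\rho(\langle\boldsymbol\zeta,\boldsymbol\beta\rangle-2z)<0$. Consequently, *every step with $\tau>0$ which does not increase $q$ strictly decreases $Q$.*

By convexity, $\langle\mathbf G\boldsymbol\alpha,\boldsymbol\alpha-\boldsymbol\alpha^*\rangle\ge Q(\boldsymbol\alpha)-Q^*$. Together with (5) and the definition of $D$, this gives

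$$\langle\boldsymbol b,\boldsymbol\alpha^*\rangle\ge Q(\boldsymbol\alpha)-Q^*-3\mu,\qquad a\le D^2+2\mu .\tag{6}$$

### 4.2 Selection of the Vertex

The greedy rule maximizes $\langle\boldsymbol b,\boldsymbol\beta\rangle$. We replace $\boldsymbol b$ by a weighted sum $\boldsymbol r$ of its past values. Let $\Phi(\boldsymbol r)=\max_{\boldsymbol\beta\in\mathcal V}\langle\boldsymbol r,\boldsymbol\beta\rangle$.

If $\Phi(\boldsymbol b)\le0$, then $\boldsymbol\alpha$ is $\varepsilon$-optimal by (6). Otherwise draw an exponential variable $E$ of mean one and set

$$s=\max\Big\{u\ge0:\ \Phi(\boldsymbol r+u\boldsymbol b)\le E+\min_{u'\ge0}\Phi(\boldsymbol r+u'\boldsymbol b)\Big\},\qquad\boldsymbol r\leftarrow\boldsymbol r+s\boldsymbol b .\tag{7}$$

Then select a vertex $\boldsymbol\beta$ which maximizes $\langle\boldsymbol r,\boldsymbol\beta\rangle$. It has $\kappa>0$, because $\Phi$ has risen above its minimum on the ray.

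Write $\kappa_\pm=\max(\pm\kappa,0)$. The function $u\mapsto\Phi(\boldsymbol r+u\boldsymbol b)$ is convex, and its derivative is the value $\kappa$ of the maximizing vertex. So $s$ is a random time with hazard rate $\kappa_+$.

### 4.3 Step on a Line Segment

Exact minimization would take $\tau=\min(1,\kappa/a)$ for $a>0$. We aim instead at $2\kappa/a$, where $q$ returns to its previous value, and cut the step at a random length. Given a parameter $\lambda$ and a fresh exponential variable $E'$ of mean one, let

$$\tau=\min\big(2\kappa/a,\ 1-e^{-E'/\lambda}\big),\tag{8}$$

where $2\kappa/a$ is read as $+\infty$ if $a\le0$. The step is *full* if the first term attains the minimum, and *cut* otherwise. In both cases $0<\tau<1$ and $q$ does not increase.

### 4.4 Algorithm for Both Problems

The method is summarized by Algorithm 1.

**Algorithm 1: Over-relaxed vertex steps**

1. Initialization. Take any $\boldsymbol\alpha\in\mathcal A$, a precision $\varepsilon$ and a positive integer $\lambda$. Perform $\lambda$ greedy vertex steps with exact line search, stopping if the optimum is reached.
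2. For rounds $j=0,1,2,\dots$:

   (a) Initialize $\boldsymbol y,q$ afresh by (2), and draw $\boldsymbol r$ uniformly from $[0,1]^m$.

   (b) Repeat $N_j=\lceil168\lambda2^{j/2}\rceil$ times: stop if $\Phi(\boldsymbol b)\le0$; otherwise update $\boldsymbol r$ by (7), select $\boldsymbol\beta\in\operatorname{argmax}_{\mathcal V}\langle\boldsymbol r,\cdot\rangle$, and perform the step (3) with the length (8).

**Theorem 3.** *There are absolute constants $c_0,C_0>0$ such that the following holds for the generalized MNP and NPP. Let the entries of $\mathbf H$ and $\boldsymbol c$ be at most $M$ in absolute value, and let $0<\varepsilon\le M$. Suppose that $\mathbf H$ differs entrywise by at most $c_0\varepsilon/m^2$ from a matrix of rank at most $n$, where $n\ge1$. Let*

$$\lambda\ge C_0\,n\ln(mM/\varepsilon).$$

*Then, from any starting point, every step of Algorithm 1 strictly decreases $Q$. With probability at least $1-e^{-\lambda}$, an $\varepsilon$-optimal vector is reached after at most*

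$$t_{max}=1+820\,D\sqrt{\lambda/\varepsilon}$$

*iterations.*

The algorithm does not need to know the low-rank matrix, and $n=m$ is always admissible. With the smallest admissible $\lambda$, the bound exceeds that of Theorem 1(a) on the task (1) by a factor $O(\sqrt{\ln(n/\varepsilon)})$.

### 4.5 Analysis of the Number of Iterations

We bound the probability density of the state of an unfinished run and show that the bound shrinks in each iteration. The rank limits the volume of the states which can be reached. The product of the two bounds soon becomes small.

**Lemma 2.** *Under the assumptions of Theorem 3, let $\varepsilon/2\le h\le D^2/\lambda$, and let a round start with $Q(\boldsymbol\alpha)-Q^*\le2h$. After $N\ge168D\sqrt{\lambda/h}$ iterations of this round, the error exceeds $h$ with probability at most $3Ne^{-2\lambda}$.*

*Proof.* Call the round *live* after $t$ iterations if the error still exceeds $h$. A live round was live at all earlier times. Since $\mu\le h/64$, (5) and (6) show that a live round has not stopped and satisfies

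$$0\le q-Q^*\le2h,\qquad\langle\boldsymbol b,\boldsymbol\alpha^*\rangle\ge h/2,\qquad a\le2D^2\ \text{ for all vertices}.\tag{9}$$

*Step 1: the state and the comparison function.* For the analysis only, introduce a variable $\ell$. It starts uniformly in $[0,1/m]$, independently of the rest, and grows by $\sigma$ in each step. The state $(\boldsymbol y,q,\ell,\boldsymbol r)$ is a Markov chain, since its updates do not use $\boldsymbol\alpha$. All densities below are taken with respect to

$$d\nu=e^{(m+2)\ell}\,d\boldsymbol y\,dq\,d\ell\,d\boldsymbol r .$$

For almost every $\boldsymbol r$ the maximizing vertex is unique, so $\kappa$ is a function of the state. Define

$$f=\exp\Big(-\frac{8\lambda(q-Q^*)}h-\frac{\lambda\ell}2-\Phi(\boldsymbol r)+\frac{\langle\boldsymbol r,\boldsymbol\alpha^*\rangle}2\Big),\qquad F=\Big(\kappa_-+\frac h4\Big)f,$$

and put $\eta=\sqrt{\lambda h}/(8D)\le1/8$. Restrict the law of the state after $t$ iterations to the event that the round is live. We claim that this measure has a density $\psi_t$ with

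$$\psi_t\le K_tF,\qquad K_t=\frac{4m\,e^{18\lambda}}{h\,\mu^{m+1}}\,(1-\eta)^t .\tag{10}$$

For $t=0$ the density is at most $m\mu^{-m-1}$. On its support, $F\ge\frac h4e^{-16\lambda-\lambda/2-1}\ge\frac h4e^{-18\lambda}$. This proves (10) for $t=0$. Assume now that it holds for $t$.

*Step 2: the update of $\boldsymbol r$.* Fix $\boldsymbol y,q,\ell$ satisfying (9). By the hazard rate found in Section 4.2, the density after (7) is

$$\kappa_+(\boldsymbol r)\int_0^\infty\psi_t(\boldsymbol r-s\boldsymbol b)\,S(s)\,ds,\qquad S(s)=\exp\Big(-\int_0^s\kappa_+(\boldsymbol r-u\boldsymbol b)\,du\Big).$$

The function $f(\boldsymbol r-s\boldsymbol b)S(s)$ is locally Lipschitz in $s$. Its derivative is almost everywhere

$$\Big(\kappa-\tfrac12\langle\boldsymbol b,\boldsymbol\alpha^*\rangle-\kappa_+\Big)fS\le-FS,$$

with $\kappa,f,F$ evaluated at $\boldsymbol r-s\boldsymbol b$. Hence $\int_0^\infty FS\,ds\le f(\boldsymbol r)$. The density just before the step (3) is therefore at most $K_t\kappa_+f$.

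*Step 3: the step towards the vertex.* Fix $\boldsymbol r$, and with it $\boldsymbol\beta$. The flow (4) has divergence $-(m+2)$, so together with $d\ell/d\sigma=1$ it preserves $\nu$. Label each trajectory by its point at $\ell=0$. In the coordinates formed by this label and $\ell$, the measure $\nu$ is the Lebesgue measure. We may thus work on one trajectory, with the measure $d\ell$.

On a trajectory, $q$ is a polynomial of degree at most two in $e^{-\ell}$, and $dq/d\ell=-\kappa$. So $q$ has at most one decreasing and one increasing branch. A step starts at a point $\ell$ of the decreasing branch and ends at $\ell'=\ell+\sigma$. The cut occurs at rate $\lambda$ in $\sigma$.

Cut steps have $q(\ell)\ge q(\ell')$. Their contribution to the density at $\ell'$ is at most

$$K_t\int\kappa(\ell)f(\ell)\,\lambda e^{-\lambda(\ell'-\ell)}\,d\ell\ \le\ K_tf(\ell')\,\lambda\int_0^\infty e^{-8\lambda u/h}\,du\ =\ K_tf(\ell')\,\frac h8 .$$

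The first integral runs over the possible starting points, and we substituted $u=q(\ell)-q(\ell')$.

Full steps have $q(\ell')=q(\ell)$. This equation defines an injective map to the increasing branch, with $\kappa(\ell)\,|d\ell|=\kappa_-(\ell')\,|d\ell'|$. The step avoids the cut with probability $e^{-\lambda\sigma}$, and $f(\ell)=f(\ell')e^{\lambda\sigma/2}$. So full steps contribute at most

$$K_tf(\ell')\,\kappa_-(\ell')\,e^{-\lambda\sigma/2}.$$

By (3), a full step has $\kappa_-(\ell')=(1-\tau)\kappa(\ell)$. By (9), it follows that $\sigma\ge\tau=2\kappa(\ell)/a\ge\kappa_-(\ell')/D^2$.

Writing $x=\kappa_-(\ell')$ and adding the two contributions, we obtain

$$\psi_{t+1}\le K_tf\cdot\Big(xe^{-\lambda x/(2D^2)}+\frac h8\Big).$$

If $\eta x\le h/16$, the bracket is at most $(1-\eta)x+3h/16$. Otherwise $\lambda x/(2D^2)\ge2\eta$, and the same bound follows from $e^{-2\eta}\le1-\eta$. In both cases the bracket is at most $(1-\eta)(x+h/4)$. This proves (10).

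*Step 4: the volume of the live states.* Put $B=mM/\varepsilon\ge m$. All constants hidden by $O(\cdot)$ are absolute and independent of $C_0$. Take $c_0=e^{-46}/256$ and $\delta=e^{-46}\mu/m$.

By assumption, $\mathbf G=\mathbf G_0+\mathbf G_1$, where the entries of $\mathbf G_1$ are at most $\delta$ in absolute value. The columns of $\mathbf G_0$ and the vector $\mathbf 1$ lie in a subspace $W$ of dimension at most $\min(n+2,m)$. We use the maximum norm on $W$. By the standard volume argument, a ball of radius $R$ in $W$ is covered by $(1+2R/u)^{\dim W}$ balls of radius $u$.

First consider $\boldsymbol y$ for a fixed $\ell\in[0,46]$. By (5),

$$\boldsymbol y=\mathbf G_0\boldsymbol\alpha+\mathbf G_1\boldsymbol\alpha-\rho\boldsymbol\zeta .$$

The first term lies in a ball of radius $O(M)$ in $W$. Cover this ball by $B^{O(n)}$ balls of radius $\delta$. Since $e^{-\ell}\le\rho\le e^{-\ell+1/m}$, the entries of $\rho\boldsymbol\zeta$ lie between $\mu e^{-\ell}$ and $(2+4/m)\mu e^{-\ell}$. So $\boldsymbol y$ lies in one of $B^{O(n)}$ fixed cubes with the side

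$$(1+4/m)\mu e^{-\ell}+4\delta\le(1+8/m)\mu e^{-\ell}.$$

Their total volume, multiplied by the weight $e^{(m+2)\ell}$, is at most $\mu^mB^{O(n)}$.

Next consider $\boldsymbol r$. Let $T$ be the sum of the times $s$ used so far in the round. By (9),

$$\Phi(\boldsymbol r)\ge\langle\boldsymbol r,\boldsymbol\alpha^*\rangle\ge hT/2 .$$

Take the live states with $i-1\le\Phi(\boldsymbol r)<i$, where $i\ge1$ is an integer. They have $T\le4i/\varepsilon$, and the factor of $f$ which depends on $\boldsymbol r$ is at most $e^{-(i-1)/2}$. Each past vector $\boldsymbol b$ has the form

$$\boldsymbol b=(2q\mathbf 1-\mathbf G_0\boldsymbol\alpha)+(\rho\boldsymbol\zeta-\mathbf G_1\boldsymbol\alpha).$$

The first term lies in $W$ and has norm $O(M)$. The entries of the second lie in $[-\mu,3\mu]$. Hence $\boldsymbol r$ lies in the sum of a ball of radius $O(Mi/\varepsilon)$ in $W$ and a fixed cube with the side $1+16\mu i/\varepsilon=1+i/(4m)$. Covering the ball by balls of radius $1/m$ bounds the volume of this sum by $(O(Bi))^{\dim W}e^{2+i/4}$. The factor depending on $\boldsymbol r$ therefore has integral at most

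$$\sum_{i\ge1}(O(Bi))^{\dim W}e^{5/2-i/4}\le(O(B\dim W))^{\dim W}\le B^{O(n)} .$$

Finally, $q$ ranges over an interval of length $2h$, its factor in $f$ is at most one, and $\kappa_-+h/4=O(M)$. Integrate (10) over these sets, using $mM/\mu\le64B^2$. For $0\le u\le46$ we get

$$\Pr\big(\text{live after }t\text{ iterations and }u\le\ell\le46\big)\le B^{O(n)}e^{18\lambda-\eta t-\lambda u/2}\le e^{19\lambda-\eta t-\lambda u/2},\tag{11}$$

provided that $C_0$ is large enough.

*Step 5: conclusion.* If the round is live after $N$ iterations, one of three events occurs.

- The final value of $\ell$ is at most $44$. Since $\eta N\ge21\lambda$, (11) with $u=0$ bounds the probability by $e^{-2\lambda}$.
- Some step has $\sigma>2$. By (8), the probability is at most $Ne^{-2\lambda}$.
- Some live state has $44\le\ell\le46$. By (11) with $u=44$, the probability is at most $Ne^{-3\lambda}$.

The sum is at most $3Ne^{-2\lambda}$. $\square$

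*Proof of Theorem 3.* Strict descent was shown in Sections 4.1 and 4.3, and it is clear for the exact greedy steps. We use one published bound [12, Theorem 1]: from any starting point, $t\ge1$ greedy vertex steps with exact line search leave an error of at most $2D^2/(t+2)$. If $2D^2/\lambda\le\varepsilon$, the initialization already succeeds within $1+2D^2/\varepsilon\le t_{max}$ iterations.

Otherwise put $h_j=2^{-j}D^2/\lambda$, and let $J\ge0$ be the first index with $h_J\le\varepsilon$. Then $h_J>\varepsilon/2$. Round $0$ starts with an error of at most $2h_0$, and $N_j\ge168D\sqrt{\lambda/h_j}$. Apply Lemma 2 to the rounds $0,\dots,J$ in turn, conditionally on the past. If none of them fails, the error is at most $\varepsilon$ after

$$\lambda+\sum_{j=0}^JN_j\le579\,\lambda\,2^{J/2}\le820\,D\sqrt{\lambda/\varepsilon}$$

iterations. The probability of failure is at most $3t_{max}e^{-2\lambda}$. Since $D^2/\varepsilon=O(B)$, this is at most $e^{-\lambda}$ for $C_0$ large enough. $\square$

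### 4.6 Efficient Implementation

An iteration accesses $\mathbf H$ only to compute $\mathbf G\boldsymbol\beta$. This takes one column in the MNP and two in the NPP. The exact key variables are computed once, from the columns in the support of the starting point. They are then updated along with their copies, so a new round requires no additional column.

Both optimizations in (7) are linear programs with at most three unknowns and $O(m)$ constraints. They can be solved in $O(m)$ operations [16]. In real arithmetic, an iteration thus needs $O(m)$ operations and $O(m)$ memory, like the solvers of [9].

The tolerance in the rank makes Theorem 3 useful for positive definite kernel matrices.

**Corollary 1.** *Fix $d$, $R$ and $M\ge1$. Let $H_{ij}=s_is_j\exp(-\|\boldsymbol x_i-\boldsymbol x_j\|^2/2)$, where $s_i=\pm1$, $\boldsymbol x_i\in\mathbb R^d$ and $\|\boldsymbol x_i\|\le R$. Let $|c_i|\le M$ and $0<\varepsilon\le1$. With a suitable $\lambda$, Algorithm 1 reaches an $\varepsilon$-optimal vector with probability at least $1-\varepsilon/m$ after*

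$$O\big(\varepsilon^{-1/2}\ln^{(d+1)/2}(m/\varepsilon)\big)$$

*iterations. The constant depends only on $d$, $R$ and $M$.*

*Proof.* Write the kernel as $e^{-\|\boldsymbol x_i\|^2/2}e^{-\|\boldsymbol x_j\|^2/2}e^{\langle\boldsymbol x_i,\boldsymbol x_j\rangle}$ and truncate the Taylor series of the last factor at degree $L$. The resulting matrix has rank at most $(L+1)^d$, and the entrywise error is at most $2^{-L}e^{2R^2}$. Some $L=O(\ln(m/\varepsilon))$ meets the tolerance of Theorem 3, and $D=O(1)$. $\square$

## 5 Conclusions

For tasks of rank $n\ge8$ and precision below a constant multiple of $D^2/n$, the best worst-case number of iterations of a descent solver with bounded sparsity is $D\sqrt{n/\varepsilon}$, up to a factor $O(\sqrt{\ln(mM/\varepsilon)})$. Exact minimization keeps every such solver at $\Omega(D^2/\varepsilon)$, however well it selects its variables. Steps towards single vertices attain the faster rate once both the selection rule and the step length are changed.

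We did not remove the logarithmic factor. The constants are large, and we make no claim about performance in experiments. The lower bounds concern sparse descent from a prescribed starting point. They do not apply, for example, to solvers which store a low-rank factorization of the Hessian and update all variables at once [8].
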